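\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\That}{\widehat{\mathcal{T}}_\epsilon}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\ellhat}{\hat{\ell}}
\newcommand{\wtrue}{\bar{w}}
\newcommand{\wls}{\hat{w}_{\mathrm{LS}}}
\newcommand{\wml}{\hat{w}_{\mathrm{ML}}}
\newcommand{\tti}{2\rightarrow\infty}
\newcommand{\RDPG}{\operatorname{RDPG}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inlaw}{\xrightarrow{\mathcal{L}}}
\newcommand{\inprob}{\xrightarrow{P}}

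\begin{document}

\title{Elementary proofs for the out-of-sample extension\\
of graph adjacency spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vertex that arrives after a graph has been spectrally embedded can be placed
in the embedding by least squares or by maximum likelihood. Levin,
Roosta-Khorasani, Mahoney and Priebe showed that in a random dot product graph
on $n$ vertices, both methods recover the latent position of the new vertex to
within $O(n^{-1/2}\log n)$, and that the least-squares estimate is
asymptotically normal. In this work, we give short, self-contained proofs of
these three theorems, with error $O(n^{-1/2}\log^{1/2} n)$. The error bounds
follow from the eigenvector equation, Weyl's inequality and the scalar Hoeffding
inequality. They use no perturbation theorem for eigenvectors or least-squares
solutions, no matrix concentration inequality and no earlier consistency
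result. Further, the same computation gives the central limit theorem that
those authors conjectured for the maximum-likelihood estimate.
\end{abstract}

\section{Introduction}

Given a graph with adjacency matrix $A\in\{0,1\}^{n\times n}$, the adjacency
spectral embedding \citep[ASE,][]{STFP} represents its vertices by the rows of
a matrix $\Xhat\in\R^{n\times d}$ of scaled leading eigenvectors. An
out-of-sample (OOS) extension assigns a position to one more vertex, using only
$\Xhat$ and the edges of that vertex. \citet{LRMP} studied two such extensions
under the random dot product graph, in which $A$ is a noisy version of $XX^T$
for a matrix $X$ of latent positions. Their main results say that either
extension estimates the latent position of the new vertex at the rate known for
the in-sample vertices.

The usual way to analyze the ASE is to compare the eigenvectors and eigenvalues
of $A$ with those of $XX^T$. The aim of this paper is to show that this
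comparison can be skipped. Write $A=XX^T+E$, and let $L$ be the pseudoinverse
of $\Xhat$, which is the matrix that computes the least-squares extension. It
satisfies $\Xhat=AL^T$ and $L\Xhat=I$. With $Q=(LX)^T$ and $R=EL^T$, these two
equations read
\begin{equation}\label{eq:key}
  \Xhat = XQ+R, \qquad I = Q^TQ+LR .
\end{equation}
A single bound on $R$ therefore does two jobs: it shows that $\Xhat$ is close
to $XQ$, and that $Q$ is close to an orthogonal matrix. Moreover, a new vertex
with latent position $\wtrue$ has expected edge vector $X\wtrue$, and $L$ maps
this vector to \emph{exactly} $Q^T\wtrue$. What is left of the least-squares
error is a sum of independent terms.

\section{Background and Notation}

The least-squares extension of the ASE was introduced by \citet{TPP}, following
the approach of \citet{Bengio} to other spectral methods. They obtained the
rate $n^{-1/2}\log^{1/2}n$ as a special case of a theorem on latent position
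graphs that may be sparse and of infinite rank, so the rate in our
Theorem~\ref{thm:ls} is not new. \citet{LRMP} gave a simpler argument for random
dot product graphs, and added the likelihood-based extension and a central
limit theorem. Their least-squares bound combines the row-wise consistency
theorem of \citet{LSTAP}, a perturbation theorem for least-squares problems, a
bound on the angle of the residual and an analysis of the estimator that knows
$X$. Their likelihood bound also starts from row-wise consistency. Their central
limit theorem uses the Davis--Kahan theorem, the matrix Bernstein inequality and
lemmas that approximately commute a rotation with matrices of eigenvalues. The
expanded treatment in \citet{LRTMP} covers Laplacian embeddings as well, and
again takes row-wise consistency as an input.

That input carries much of the difficulty. \citet{LSTAP} derive it from earlier
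bounds on $\|E\|$ and on the perturbed eigenvalues and eigenvectors. The concise
and more general argument of \citet{CTP} uses concentration of $\|E\|$, the
Davis--Kahan theorem, a matrix series and approximate commutation. Here it is
proved from scratch, as part of Lemma~\ref{lem:main}.

Several of our steps have precedents. Reading a non-orthogonal alignment matrix
off the eigenvector equation, and showing afterwards that it is nearly
orthogonal, is a standard device for factor models \citep{BaiNg,Bai,FLM}.
Substituting the eigenvector equation into itself is the first step of the
series used by \citet{EBW} and \citet{CTP}. Bounding $\|E\|$ through the entries
of $E^2$ is the codegree argument for quasi-random graphs \citep{CGW}. Our
likelihood bound, like that of \citet{LRMP}, rests on first-order optimality for
a strongly concave function. Our contribution is to organize the argument
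around~\eqref{eq:key}, so that these elementary steps suffice.

A central limit theorem for the likelihood-based extension was conjectured by
\citet{LRMP} and left open by \citet{LRTMP}. We prove it as a by-product. The
closest results that we know are those of \citet{XX} and \citet{WX}, who obtain
the same inverse-information covariance for in-sample one-step and
surrogate-likelihood estimators.

\subsection{Notation}

For a matrix $M$, we write $M_i^T$ for its $i$-th row, $\|M\|$ and $\|M\|_F$ for
its operator and Frobenius norms, and $\|M\|_{\tti}=\max_i\|M_i\|$. If $M$ has
$n$ rows, then
\[
 \|MN\|_{\tti}\le\|M\|_{\tti}\|N\|, \qquad
 \|M\|\le\|M\|_F\le\sqrt n\,\|M\|_{\tti},
\]
and we use these facts without comment. The $k$-th largest eigenvalue of a
symmetric matrix is $\lambda_k(\cdot)$. Weyl's inequality states that
$|\lambda_k(M+N)-\lambda_k(M)|\le\|N\|$ for symmetric $M,N$. We use the
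inequality of \citet{Hoeffding} in the following form: if $\zeta_1,\dots,\zeta_m$
are independent and centered, and $|\zeta_l|\le b_l$, then
\begin{equation}\label{eq:hoeffding}
 \Pr\Big[\,\Big|\sum_l\zeta_l\Big|>\Big(8\log n\sum_l b_l^2\Big)^{1/2}\Big]
 \le 2n^{-4}.
\end{equation}
An event holds \emph{with high probability} (w.h.p.) if it fails with
probability $O(n^{-2})$. We always take $n$ large. The constant $c>0$ and the
constants in $O(\cdot)$ depend only on the distribution $F$ and the parameter
$\epsilon$ introduced below. We write $Z_n=O_P(b_n)$ if $\|Z_n\|/b_n$ is bounded
in probability. Throughout,
\[
  r=\sqrt{\frac{\log n}{n}} .
\]

\subsection{Roadmap}

Section~\ref{sec:oos} defines the model and the two extensions.
Section~\ref{sec:main} proves the error bounds and states the limit theorems, and
Section~\ref{sec:discussion} discusses the scope of the method. The appendix
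contains one application of~\eqref{eq:hoeffding} and the proofs of the limit
theorems. For simulations of these estimators, see \citet[Section 5]{LRMP}.

\section{Out-of-sample Embedding for ASE}\label{sec:oos}

Let the diagonal matrix $S\in\R^{d\times d}$ hold the $d$ largest eigenvalues of
$A$, and let the columns of $U\in\R^{n\times d}$ be corresponding orthonormal
eigenvectors. The ASE is $\Xhat=US^{1/2}$, and its pseudoinverse is
$L=S^{-1/2}U^T$. From $AU=US$ and $U^TU=I$ we get
\begin{equation}\label{eq:L}
  \Xhat=AL^T,\qquad L\Xhat=I,\qquad L^T=\Xhat S^{-1}.
\end{equation}
We work under the model of \citet{YS}.

\begin{definition}[Random Dot Product Graph]
Let $F$ be a distribution on $\R^d$ with $0\le x^Ty\le1$ for all
$x,y\in\supp F$. We write $(A,X)\sim\RDPG(F,n)$ if $X\in\R^{n\times d}$ has
i.i.d.\ rows with law $F$, the matrix $A$ is symmetric with zero diagonal, and,
given $X$, the entries $A_{ij}$ with $i<j$ are independent Bernoulli variables
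with means $X_i^TX_j$.
\end{definition}

The support of $F$ is a closed subset of the unit ball, hence compact. As in
\citet{LRMP}, $F$ is fixed and $d$ is its true dimension, meaning that
$\Delta=\E X_1X_1^T$ is invertible. The eigenvalues of $\Delta$ need not be
distinct.

The OOS vertex has a fixed latent position $\wtrue$ with $0\le x^T\wtrue\le1$
for $x\in\supp F$. This forces $\wtrue^T\Delta\wtrue\le1$, so $\|\wtrue\|=O(1)$.
Set $p=X\wtrue$. The edges of the OOS vertex form a vector $a\in\{0,1\}^n$ whose
entries, given $(A,X)$, are independent with means $p_i$.

\subsection{Linear Least Squares OOS}

The first extension regresses the new edges on the embedding:
\[
  \wls=\arg\min_{w\in\R^d}\|a-\Xhat w\|^2=La .
\]

\subsection{Maximum Likelihood OOS}

The second extension, $\wml$, maximizes the plug-in log-likelihood
\[
 \ellhat(w)=\sum_{i=1}^n \Big[a_i\log \Xhat_i^Tw+(1-a_i)\log(1-\Xhat_i^Tw)\Big]
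\]
over $\That=\{w:\epsilon\le\Xhat_i^Tw\le1-\epsilon\text{ for all }i\}$, where
$\epsilon>0$ is fixed. Our proofs show that both extensions are well defined
with high probability. Elsewhere, they and all related quantities may be given
arbitrary values.

\section{Main Results}\label{sec:main}

From now on, $(A,X)\sim\RDPG(F,n)$ and
\[
  E=A-XX^T,\qquad Q=X^TL^T,\qquad R=EL^T,
\]
so that~\eqref{eq:L} gives~\eqref{eq:key}. Theorems~\ref{thm:ls},
\ref{thm:ml} and~\ref{thm:clt} below are the theorems with the same numbers in
\citet{LRMP}, with $r$ in place of the larger $n^{-1/2}\log n$. We begin with
the in-sample embedding.

\begin{lemma}\label{lem:main}
Let $W$ be the orthogonal factor in a polar decomposition $Q=W(Q^TQ)^{1/2}$.
With high probability, $\lambda_d(A)\ge cn$ and
\[
 \|R\|_{\tti}=O(r),\qquad \|Q-W\|=O(r),\qquad \|\Xhat-XW\|_{\tti}=O(r).
\]
\end{lemma}

\begin{proof}
Applying Hoeffding's inequality entry by entry (Lemma~\ref{lem:entries} in the
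appendix) shows that w.h.p.
\[
 \|EX\|_{\tti}=O(nr),\qquad \|E^2\|_{\tti}=O(n^{3/2}r),\qquad
 \lambda_d(A)\ge cn .
\]
On this event, $\|L\|^2=\|S^{-1}\|=O(1/n)$ and $\|Q\|\le\|X\|\|L\|=O(1)$.
Substituting $\Xhat=XQ+EL^T$ into $R=E\Xhat S^{-1}$ gives
\[
 R=(EXQ+E^2L^T)S^{-1},\qquad\text{so}\qquad \|R\|_{\tti}=O(r).
\]
Each singular value $\sigma$ of $Q$ satisfies $|\sigma-1|\le|\sigma^2-1|$.
Hence, by~\eqref{eq:key},
\begin{equation}\label{eq:polar}
 \|Q-W\|\le\|Q^TQ-I\|=\|LR\|\le\|L\|\sqrt n\,\|R\|_{\tti}=O(r).
\end{equation}
Finally, $\Xhat-XW=X(Q-W)+R$ and $\|X\|_{\tti}\le1$.
\end{proof}

This matrix $W$, which is a function of $(A,X)$ alone, serves in all of our
results. The new edges are handled by one observation. Suppose that
$M\in\R^{d\times n}$ is a function of $(A,X)$ and that, given $(A,X)$, the
entries of $\zeta\in\R^n$ are independent, centered and $O(1)$. Then
\eqref{eq:hoeffding}, applied conditionally to each of the $d$ coordinates,
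gives
\begin{equation}\label{eq:new}
  \|M\zeta\|=O\big(\|M\|\sqrt{\log n}\big)\quad\text{w.h.p.}
\end{equation}

\begin{theorem}\label{thm:ls}
With high probability, $\|W\wls-\wtrue\|=O(r)$.
\end{theorem}

\begin{proof}
Since $Lp=LX\wtrue=Q^T\wtrue$, we have
\begin{equation}\label{eq:ls}
  W\wls-\wtrue=W(Q-W)^T\wtrue+WL(a-p).
\end{equation}
The first term is $O(r)$ by Lemma~\ref{lem:main}. The second is $O(r)$
by~\eqref{eq:new}, as $\|L\|=O(n^{-1/2})$.
\end{proof}

We turn to the likelihood. An exact identity puts its gradient in the form of a
weighted least-squares gradient, with weights between two constants.

\begin{theorem}\label{thm:ml}
Suppose that $\epsilon<x^Ty<1-\epsilon$ for all $x,y\in\supp F$, and that
$\wtrue\in\supp F$. Then with high probability, $\|W\wml-\wtrue\|=O(r)$.
\end{theorem}

\begin{proof}
Put $Y=\Xhat W^T$ and $e=(Y-X)\wtrue$. On the event of Lemma~\ref{lem:main},
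$\|Y-X\|_{\tti}$ and $\max_i|e_i|$ are $O(r)$, $\|Y\|=O(\sqrt n)$, and
$\lambda_d(Y^TY)=\lambda_d(A)\ge cn$. Because $\supp F$ is compact, the $p_i$
lie in a fixed compact subinterval of $(\epsilon,1-\epsilon)$. As
$\Xhat W^T\wtrue=p+e$, it follows that $W^T\wtrue\in\That$. Since $\Xhat$ has
rank $d$, the convex set $\That$ is compact and $\ellhat$ is strictly concave on
it, so $\wml$ exists and is unique.

Let $\delta=W\wml-\wtrue$ and $q=\Xhat\wml$, so that $q-p=e+Y\delta$. The
derivative of $a_i\log t+(1-a_i)\log(1-t)$ is $\psi_i(t)=1/(t-1+a_i)$.
Subtracting two reciprocals gives
\[
 \psi_i(q_i)=\xi_i-h_i(q_i-p_i),\quad\text{where}\quad
 \xi_i=\psi_i(p_i)=\frac{a_i-p_i}{p_i(1-p_i)},\quad
 h_i=\psi_i(p_i)\psi_i(q_i).
\]
The two factors of $h_i$ have the same sign and moduli in $[1,1/\epsilon]$, so
$1\le h_i\le\epsilon^{-2}$. With $H=\diag(h_1,\dots,h_n)$, we obtain
\begin{equation}\label{eq:score}
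 W\nabla\ellhat(\wml)=\sum_i\psi_i(q_i)Y_i=Y^T\xi-Y^THe-Y^THY\delta .
\end{equation}
Moving from $\wml$ toward the feasible point $W^T\wtrue$ cannot increase
$\ellhat$, so the vector~\eqref{eq:score} has nonnegative inner product with
$\delta$. Therefore
\[
 cn\|\delta\|^2\le\delta^TY^THY\delta\le\|\delta\|\big(\|Y^T\xi\|+\|Y^THe\|\big).
\]
Here $\|Y^T\xi\|=O(nr)$ w.h.p.\ by~\eqref{eq:new}, and
$\|Y^THe\|\le\epsilon^{-2}\|Y\|\|e\|=O(nr)$. Thus $\|\delta\|=O(r)$.
\end{proof}

\begin{remark}
\citet{LRMP} require the rotation in Theorem~\ref{thm:ml} to be one that also
aligns the in-sample vertices, and Lemma~\ref{lem:main} shows that ours does.
Any other such rotation works too. If $W'$ is orthogonal and
$\|\Xhat-XW'\|_{\tti}=O(n^{-1/2}\log n)$, then $\|X(W-W')\|=O(\log n)$. Since
$\lambda_d(X^TX)\ge cn$ by Lemma~\ref{lem:entries}, we get
$\|W-W'\|=O(n^{-1/2}\log n)$, and both theorems hold for $W'$ at that rate.
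\end{remark}

The identities~\eqref{eq:ls} and~\eqref{eq:score} are exact, and so they also
determine the limiting distributions.

\begin{theorem}\label{thm:clt}
For $\wtrue\in\supp F$, we have
$\sqrt n(W\wls-\wtrue)\inlaw\calN(0,\Sigma_{\wtrue})$, where
\[
 \Sigma_{\wtrue}=\Delta^{-1}\,
 \E\big[X_1^T\wtrue(1-X_1^T\wtrue)X_1X_1^T\big]\,\Delta^{-1}.
\]
\end{theorem}

\begin{proof}
A second use of~\eqref{eq:key} shows that the first term in~\eqref{eq:ls} is
negligible, and the other term is asymptotically an i.i.d.\ sum. See
Appendix~\ref{apx:clt}.
\end{proof}

Since $W$ does not depend on $\wtrue$, conditioning on $\wtrue$ and applying
bounded convergence extends this result to a random OOS vertex.

\begin{corollary}
If $\wtrue\sim F$ is independent of $(A,X)$, then $\sqrt n(W\wls-\wtrue)$
converges in law to the mixture $\int\calN(0,\Sigma_w)\,dF(w)$.
\end{corollary}

Our last result is the conjectured limit theorem for the likelihood-based
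extension. Nothing above depends on it.

\begin{theorem}\label{thm:mlclt}
Under the assumptions of Theorem~\ref{thm:ml},
\[
 \sqrt n(W\wml-\wtrue)\inlaw\calN(0,\calI_{\wtrue}^{-1}),
 \qquad\text{where}\qquad
 \calI_{\wtrue}=\E\left[\frac{X_1X_1^T}{X_1^T\wtrue(1-X_1^T\wtrue)}\right].
\]
\end{theorem}

\begin{proof}
The maximizer is interior, so we may set~\eqref{eq:score} to zero and solve for
$\delta$. See Appendix~\ref{apx:mlclt}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

We have derived the error bounds and limit laws for both OOS extensions of the
ASE from the two identities in~\eqref{eq:key}. The saving comes from aligning
$\Xhat$ with $X$ through the matrix $Q$ that the least-squares extension itself
supplies. The eigenvectors of $XX^T$ never appear, so there are no subspaces to
compare and no eigenvalue matrices to commute. The norm $\|E\|$ is used only to
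bound $\lambda_d(A)$ from below, and for that the crude estimate $\|E\|=o(n)$ is
enough.

Like the theorems of \citet{LRMP}, our results concern a fixed distribution $F$,
and hence dense graphs. The identities remain true for sparse graphs, but
reaching polylogarithmic degrees would take sharper estimates than those of
Lemma~\ref{lem:entries}, and we make no claim about that regime.

\appendix
\section*{Appendix}

We first verify the estimates used in Lemma~\ref{lem:main}, which completes the
proofs of Theorems~\ref{thm:ls} and~\ref{thm:ml}. The two limit theorems follow.

\begin{lemma}\label{lem:entries}
With high probability, $\|EX\|_{\tti}=O(nr)$, $\|E^2\|_{\tti}=O(n^{3/2}r)$, and
both $\lambda_d(X^TX)$ and $\lambda_d(A)$ are at least $cn$.
\end{lemma}

\begin{proof}
All entries of $X$ and $E$ lie in $[-1,1]$. Consider the sums
\[
 (X^TX-n\Delta)_{jk}=\sum_l(X_{lj}X_{lk}-\Delta_{jk}),\quad
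 (EX)_{ik}=\sum_lE_{il}X_{lk},\quad
 (E^2)_{ij}=\sum_lE_{il}E_{lj},
\]
with $i\ne j$ in the last. The first has independent centered terms. Given $X$,
so does the second once we drop $l=i$. So does the third once we drop $l=i,j$,
because the vertex pairs $\{i,l\}$ and $\{l,j\}$ that remain are all distinct.
By~\eqref{eq:hoeffding} and a union bound, w.h.p.\ all of these $O(n^2)$ sums
are $O(\sqrt{n\log n})=O(nr)$ in absolute value. Together with
$0\le(E^2)_{ii}\le n$, this gives the two row bounds. It also gives
$\|X^TX-n\Delta\|=o(n)$ and
\[
  \|E\|^2=\|E^2\|\le\sqrt n\,\|E^2\|_{\tti}=O(n^2r)=o(n^2).
\]
By Weyl's inequality, $\lambda_d(XX^T)=\lambda_d(X^TX)\ge n\lambda_d(\Delta)-o(n)$
and $\lambda_d(A)\ge\lambda_d(XX^T)-o(n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{apx:clt}

We need to improve the bound on $\|Q-W\|$ to one of smaller order than
$n^{-1/2}$. The improvement comes from cancellation among the rows of $R$.

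\begin{lemma}\label{lem:second}
If $B\in\R^{n\times d}$ is a function of $X$ with entries $O(1)$, then
$B^TR=O_P(\sqrt{\log n})$. Further, $Q-W=O_P(n^{-1}\log n)$.
\end{lemma}

\begin{proof}
Given $X$, the $E_{ij}$ with $i<j$ are independent, centered and bounded. An
entry of $EB$ is a linear combination of $n-1$ of them with bounded
coefficients, plus $O(1)$ from the diagonal of $E$. An entry of $B^TEX$ is such
a combination of $\binom n2$ of them, plus $O(n)$ from the diagonal. Thus
$\E\|EB\|_F^2$ and $\E\|B^TEX\|_F^2$ are $O(n^2)$, and both matrices are
$O_P(n)$. Lemma~\ref{lem:main} gives $R=O_P(\sqrt{\log n})$, so
\[
 B^TR=B^TE\Xhat S^{-1}=\big(B^TEXQ+(EB)^TR\big)S^{-1}=O_P(\sqrt{\log n}).
\]
Taking $B=X$, we find
\[
 LR=S^{-1}\Xhat^TR=S^{-1}\big(Q^TX^TR+R^TR\big)=O_P(n^{-1}\log n),
\]
and $\|Q-W\|\le\|LR\|$ by~\eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
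Let $Y=\Xhat W^T$, so that $WL=(Y^TY)^{-1}Y^T$. By~\eqref{eq:ls} and
Lemma~\ref{lem:second},
\[
 \sqrt n(W\wls-\wtrue)
 =\Big(\frac{Y^TY}{n}\Big)^{-1}\frac{Y^T(a-p)}{\sqrt n}+O_P(n^{-1/2}\log n).
\]
Lemma~\ref{lem:main} gives $\|Y-X\|=O(\sqrt{\log n})$ w.h.p. Hence
$Y^TY/n\inprob\Delta$ by the law of large numbers, and $(Y-X)^T(a-p)=O_P(\log n)$
by~\eqref{eq:new}. Finally, $X^T(a-p)=\sum_i(a_i-p_i)X_i$ is a sum of i.i.d.\
centered vectors with covariance $\E[p_1(1-p_1)X_1X_1^T]$. The classical central
limit theorem and Slutsky's theorem finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mlclt}}\label{apx:mlclt}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:ml}. That theorem shows
that w.h.p.\ $q_i-p_i=e_i+Y_i^T\delta=O(r)$, uniformly in $i$. It follows that
$h_i=\xi_i^2+O(r)$, and that no constraint is active at $\wml$. The
gradient~\eqref{eq:score} then vanishes, so
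\begin{equation}\label{eq:solve}
 \sqrt n\,\delta=\Big(\frac{Y^THY}{n}\Big)^{-1}\frac{Y^T\xi-Y^THe}{\sqrt n}.
\end{equation}
Let $v_i=\E[\xi_i^2\mid A,X]=1/(p_i(1-p_i))$. The vectors $\xi_iX_i$ are i.i.d.,
bounded and centered, with covariance $\calI_{\wtrue}$, which is invertible
because $v_i\ge4$ and $\Delta$ is invertible. Using $\|Y-X\|_{\tti}=O(r)$
and~\eqref{eq:new}, we get
\begin{align*}
 n^{-1}Y^THY&=n^{-1}\sum_i\xi_i^2X_iX_i^T+O_P(r)\inprob\calI_{\wtrue},\\
 n^{-1/2}Y^T\xi&=n^{-1/2}\sum_i\xi_iX_i+O_P(n^{-1/2}\log n)
   \inlaw\calN(0,\calI_{\wtrue}).
\end{align*}
It remains to bound $Y^THe$. Let $B$ have rows $v_iX_i^T$. Since
$h_iY_i=\xi_i^2X_i+O(r)$ and $e_i=O(r)$, w.h.p.
\[
  Y^THe=\sum_i(\xi_i^2-v_i)e_iX_i+B^Te+O(\log n).
\]
The matrix with columns $e_iX_i$ is a function of $(A,X)$ and has norm
$O(\sqrt{\log n})$ w.h.p., so the sum is $O_P(\log n)$ by~\eqref{eq:new}. By
Lemma~\ref{lem:second} and $\|B^TX\|=O(n)$,
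\[
  B^Te=\big(B^TX(Q-W)+B^TR\big)W^T\wtrue=O_P(\log n).
\]
Thus $n^{-1/2}Y^THe\inprob0$, and Slutsky's theorem applied to~\eqref{eq:solve}
gives the limit $\calN(0,\calI_{\wtrue}^{-1})$.
\end{proof}

\end{document}
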